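# Pyramidal Dissimilarities and Hardness of Kernel k-Means on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real numbers the $k$-means problem is solved in polynomial time by dynamic programming. We prove that kernel $k$-means, with $k$ part of the input, is strongly NP-hard already for distinct unweighted points on the line. This holds for every fixed computable, nonincreasing, Hölder continuous kernel with at least polynomial decay, including the Gaussian and the Laplace kernel. Under the Exponential Time Hypothesis even an additive error 1 cannot be achieved in time $g(k)n^{o(k)}$. Dynamic programming achieves this error in time $n^{O(k)}$ for the Laplace kernel and $n^{O(k\log n)}$ for the Gaussian kernel. For general pyramidal dissimilarities we prove that the five criterion functions left unsolved by Batagelj, Korenjak-Černe, and Klavžar are NP-hard for every fixed $k\ge2$.

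**Key Words.** Kernel $k$-means, Gaussian kernel, Pyramidal dissimilarity, NP-hardness, Dynamic programming.

## 1. Introduction

Our point of departure is the work of Batagelj, Korenjak-Černe, and Klavžar [3], who extended Fisher's algorithm [7] from real numbers to ordered units with a pyramidal dissimilarity. Their definitions give eight basic criterion functions, and they solved three of them. For the sum of pairwise dissimilarities they showed that an optimal clustering need not consist of intervals. They left untreated the normalized sum, which includes what is now called *kernel $k$-means* [15].

Our main result, Theorem 1, is that this last problem is NP-hard on the real line for the Gaussian kernel and for a wide class of other kernels, when $k$ is part of the input. Theorem 2 completes the classification of the eight criteria for pyramidal dissimilarities. Theorem 3 gives an algorithm which, for the Laplace kernel, matches the conditional lower bound of Theorem 1.

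Ordinary $k$-means is polynomial on the line, also for Bregman divergences [13]. It is NP-hard in the plane [11], and for $k=2$ in unbounded dimension [2]. It is W[1]-hard with parameter $k$ in dimension three [16], and for a given list of centres a conditional lower bound $n^{\Omega(k)}$ is known in dimension four [5]. We know of no earlier hardness result for the Gaussian kernel, or any other standard kernel, in dimension one.

We keep the notation of [3]:

- $E$ is a finite set of $n$ units.
- $w(X)>0$ is the weight of a unit $X$, and $w(C)=\sum_{X\in C}w(X)$.
- $P_k(E)$ is the set of partitions $\mathbf C$ of $E$ into $k$ nonempty clusters.
- $P$ is a criterion function, to be minimized over $P_k(E)$.

All weights are equal to 1 unless we say otherwise.

## 2. Criterion Functions and Kernels

A *dissimilarity* is a symmetric function $d\ge0$ with $d(X,X)=0$. It is *pyramidal* (or Robinsonian) for a linear ordering $\preceq$ if

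$$X\preceq Y\preceq Z\quad\Rightarrow\quad \max(d(X,Y),d(Y,Z))\le d(X,Z).$$

We consider four errors of a cluster. Sums run over ordered pairs, and representatives are taken among the units.

$$S:\ \ p(C)=\sum_{X,Y\in C}w(X)w(Y)d(X,Y),\qquad \bar S:\ \ p(C)=\frac1{w(C)}\sum_{X,Y\in C}w(X)w(Y)d(X,Y),$$

$$M:\ \ p(C)=\max_{X,Y\in C}d(X,Y),\qquad R:\ \ p(C)=\min_{Y\in E}\sum_{X\in C}w(X)d(X,Y).$$

A prefix $S$ or $M$ tells whether $P(\mathbf C)$ is the sum or the maximum of these errors. For pyramidal $d$, each of $SM$, $MM$, and $SR$ has an optimal clustering into intervals, which can be found in polynomial time [3, Theorems 1 and 3, Section 4].

The basic example of a pyramidal dissimilarity is $f(|X-Y|)$, where $E\subset\mathbb R$ and $f$ is nondecreasing. For bounded $f$ we write it, after scaling, as

$$d(X,Y)=1-\kappa(|X-Y|).$$

We call the kernel $\kappa:[0,\infty)\to[0,1]$ *admissible* if:

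(i) $\kappa$ is nonincreasing and $\kappa(0)=1$;

(ii) $|\kappa(s)-\kappa(t)|\le c_0|s-t|^\gamma$ and $\kappa(t)\le c_0t^{-\gamma}$, for some constants $c_0,\gamma>0$;

(iii) for rational $t$, the value $\kappa(t)$ can be computed within $\tau$ in time polynomial in $1/\tau$ and the length of $t$.

Examples are the Gaussian kernel $e^{-t^2}$, the Laplace kernel $e^{-t}$, the Cauchy kernel $1/(1+t^2)$, and the Epanechnikov kernel $\max(0,1-t^2)$. A change of bandwidth only rescales the units.

Let $K$ be the matrix with entries $K_{XY}=\kappa(|X-Y|)$. The criterion $S\bar S$ becomes

$$P(\mathbf C)=w(E)-Q(\mathbf C),\qquad Q(\mathbf C)=\sum_{C\in\mathbf C}\frac1{w(C)}\sum_{X,Y\in C}w(X)w(Y)K_{XY}.$$

For a positive definite kernel, $P$ is the sum of squared distances to the cluster means in the feature space, that is, the kernel $k$-means criterion.

Put $\operatorname{cut}(C)=\sum_{X\in C,\,Y\notin C}w(X)w(Y)K_{XY}$. Then

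$$Q(\mathbf C)=\sum_{C\in\mathbf C}\frac{\sum_{X\in C}w(X)\,(Kw)(X)-\operatorname{cut}(C)}{w(C)}.\tag{1}$$

The vector $Kw$ is the kernel density of the data. Marin *et al.* [12], extending a result of Breiman [4], showed that differences in density bias kernel $k$-means. They also observed that suitable weights equalize the density and leave a cut criterion. We use their observation to build hard instances. We make the density almost constant and encode a graph in its small deviations and in a few small cuts.

## 3. Block Systems

We first treat an auxiliary problem which has the form of (1) but no geometry.

A *block system* is a finite set of *sites* divided into *blocks*. Each site $X$ has a rational *value* $\rho(X)$. Some disjoint pairs of blocks are joined by *bonds*, and each bond $e$ has a rational *strength* $b_e>0$. For a union of blocks $C$, let $b(C)$ be the total strength of the bonds with exactly one block in $C$. For a partition $\mathbf C$ into $k$ nonempty unions of blocks put

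$$G(\mathbf C)=\sum_{C\in\mathbf C}\frac{\sum_{X\in C}\rho(X)-b(C)}{|C|},$$

and let $G^*$ be the maximum of $G$.

Let $\Gamma$ be a simple graph with vertices $1,\dots,\nu$, and let $3\le k\le\nu+1$. Put $\sigma_v=v+\nu v^2$ and $T=\sigma_\nu$. These numbers form a Sidon set. Indeed, a nonzero difference

$$\sigma_u-\sigma_v=(u-v)(1+\nu(u+v))$$

determines $u-v$ by its sign and its residue modulo $\nu$, and then it determines $u+v$.

For $1\le i<j\le k$ define $\chi_{ij}:\mathbb Z\to\{0,1\}$ as follows:

- If $j<k$, then $\chi_{ij}(x)=0$ exactly when $x=\sigma_u-\sigma_v$ for adjacent vertices $u,v$.
- If $j=k$, then $\chi_{ij}(x)=0$ exactly when $x=\sigma_v$ for some vertex $v$.

Put $\chi_{ji}(x)=\chi_{ij}(-x)$, and $\varphi_{ij}(x)=kx^2+\chi_{ij}(x)$ for all $i\neq j$. The increments

$$c_{ij}(l)=\varphi_{ij}(l)-\varphi_{ij}(l-1),\qquad l=1,\dots,T,$$

are positive, increase with $l$, and are at most $2kT$.

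A *flow* is a $k\times k$ integer matrix $t$ with $t_{ij}=-t_{ji}$ and $|t_{ij}|\le T$. Define

$$H(t)=\sum_{i<j}\varphi_{ij}(t_{ij})-\sum_i\Big(\sum_jt_{ij}\Big)^2 .$$

**LEMMA 1.** *For every flow, $H(t)$ is a nonnegative integer. A flow with $H(t)=0$ exists if and only if $\Gamma$ has a clique on $k-1$ vertices.*

**PROOF.** We have

$$\sum_i\Big(\sum_jt_{ij}\Big)^2+\sum_{i<j<l}(t_{ij}+t_{jl}+t_{li})^2=k\sum_{i<j}t_{ij}^2 ,$$

because each square $t_{ij}^2$ occurs twice in the first sum and $k-2$ times in the second, while the mixed products cancel. Hence

$$H(t)=\sum_{i<j<l}(t_{ij}+t_{jl}+t_{li})^2+\sum_{i<j}\chi_{ij}(t_{ij}).$$

Suppose $H(t)=0$. Then $t_{ik}=\sigma_{v_i}$ for some vertices $v_1,\dots,v_{k-1}$. For $i<j<k$ the triple $i,j,k$ gives $t_{ij}=\sigma_{v_i}-\sigma_{v_j}$. Since $\chi_{ij}(t_{ij})=0$, the Sidon property shows that $v_i$ and $v_j$ are adjacent.

Conversely, for a clique $v_1,\dots,v_{k-1}$ take $t_{ij}=y_i-y_j$, where $y_i=\sigma_{v_i}$ for $i<k$ and $y_k=0$. □

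**LEMMA 2.** *In time polynomial in $\nu$ we can construct a block system with at least $k$ blocks, and a rational $G_0$, such that $G^*\ge G_0-\frac12$ if $\Gamma$ has a clique on $k-1$ vertices, and $G^*\le G_0-\frac32$ otherwise. The number of sites, the numbers $|\rho(X)|$, and the strengths are bounded by a polynomial in $\nu$.*

**PROOF.** Let $N$ be a large integer. In this proof $O^*(\cdot)$ hides factors which are polynomial in $\nu$ and independent of $N$. All requirements on $N$ are therefore met by a fixed polynomial in $\nu$. For $i,j=1,\dots,k$ put

$$A_i=N^3+iN^2,\qquad \lambda_{ij}=\frac{(A_i-A_j)^2}{A_i}=(i-j)^2N+O^*(1).$$

A site *of type $j$* is a site of value $-A_j^2$. The system consists of the following blocks.

(a) For each $i$ there is an *anchor*, which has $A_i$ sites of value $A_i^2$ and no bond.

(b) For each triple $e=(i,j,l)$ with $i\ne j$ and $1\le l\le T$ there are a *holder*, which has $k^2$ sites of type $i$, and a *token*, which is one site of type $j$. They are joined by a bond of strength

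$$b_e=\frac{\lambda_{ij}+2c_{ij}(l)}{1/A_i+1/A_j}=O^*(N^4).$$

Note that only $O^*(1)$ sites lie outside the anchors.

*The anchors are separated.* A cluster without an anchor contributes a negative amount to $G$. A clustering with such a cluster has $G\le(k-1)A_k^2=(k-1)N^6+O^*(N^5)$. A clustering with one anchor in each cluster has $G=kN^6+O^*(N^5)$. So we may assume that anchor $i$ lies in cluster $C_i$.

*Expansion of the criterion.* Suppose $C_i$ contains $z_i$ further sites $X$, of types $j(X)$. Its contribution to $G$ is

$$A_i^2-\frac{D_i}{A_i+z_i}=A_i^2-\frac{D_i}{A_i}+\frac{z_iD_i}{A_i(A_i+z_i)},$$

where

$$D_i=\sum_X\big(A_i^2+A_{j(X)}^2\big)+b(C_i)=2N^6z_i+O^*(N^5).$$

The last fraction equals $2z_i^2+O^*(1/N)$. Since $(A_i^2+A_j^2)/A_i=2A_j+\lambda_{ij}$, summation over the clusters gives

$$G(\mathbf C)=G_1-\sum_e\ell_e+2\sum_iz_i^2+O^*(1/N).\tag{2}$$

Here $G_1=\sum_iA_i^2-2\sum_XA_{j(X)}$, with $X$ running over all sites outside the anchors, does not depend on $\mathbf C$. The loss of the bond $e=(i,j,l)$, with its holder in $C_r$ and its token in $C_s$, is

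$$\ell_e=k^2\lambda_{ri}+\lambda_{sj}+\begin{cases}0,&r=s,\\ b_e(1/A_r+1/A_s),&r\ne s.\end{cases}$$

There are four cases.

*Case 1.* $r=s=i$. The token *stays*, and $\ell_e=\lambda_{ij}$.

*Case 2.* $r=i$, $s=j$. The token *moves* from $i$ to $j$, and $\ell_e=\lambda_{ij}+2c_{ij}(l)$.

*Case 3.* $r=i$, $s\notin\{i,j\}$. The bond contributes $\lambda_{ij}+O^*(1)$, and $\lambda_{sj}\ge N-O^*(1)$. Hence $\ell_e\ge\lambda_{ij}+N-O^*(1)$.

*Case 4.* $r\ne i$. Then $\ell_e\ge k^2N-O^*(1)\ge\lambda_{ij}+N-O^*(1)$.

Because $\sum z_i^2=O^*(1)$, a clustering in which Case 3 or 4 occurs is worse than the one in which every token stays. Only Cases 1 and 2 remain.

*Passage to flows.* Let $t_{ij}$ be the number of tokens moving from $i$ to $j$ minus the number moving from $j$ to $i$. This is a flow. With $z_0=(k-1)T(k^2+1)$ we have $z_i=z_0-\sum_jt_{ij}$, and so

$$\sum_iz_i^2=kz_0^2+\sum_i\Big(\sum_jt_{ij}\Big)^2.$$

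Suppose $t_{ij}\ge0$. The increments are positive and increasing. Hence the increments belonging to the tokens which move between $i$ and $j$ sum to at least $\varphi_{ij}(t_{ij})-\varphi_{ij}(0)$. Equality holds when just the tokens $(i,j,1),\dots,(i,j,t_{ij})$ move. The case $t_{ij}<0$ is symmetric and gives the same expression. Every flow can be realized in this way, so (2) yields

$$G^*=G_0-2\min_tH(t)+O^*(1/N),$$

where $G_0=G_1-T\sum_{i\ne j}\lambda_{ij}+2kz_0^2+2\sum_{i<j}\varphi_{ij}(0)$. For large $N$ the error is at most $\frac12$, and Lemma 1 finishes the proof. □

## 4. Kernel Clustering on the Line

We now show that every block system can be placed on the line. Fix an admissible kernel $\kappa$. The constants and polynomials of this section depend only on $\kappa$.

**LEMMA 3.** *There is a constant $c_1$ with the following property. Let a block system have $m$ sites and at least $k$ blocks, with all $|\rho(X)|\le1$ and $b_e\le1$. Let $L\ge c_1m^2$ be an integer. In time polynomial in $L$ and the length of the system we can give the sites distinct rational positions and positive integer weights such that $K$ is positive definite and*

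$$\max_{\mathbf C\in P_k}Q(\mathbf C)=kL^3+LG^*+O(m^2).$$

*The weights, and the numerators and denominators of the positions, are bounded by a polynomial in $L$.*

**PROOF.** Put $\eta=1/L$. Similarities of order $\eta$ will hold each block together. The values and bonds will appear in order $\eta^2$, and all errors in order $\eta^3$.

*Positions.* By (ii) we can choose a step $\theta$, with $1/\theta$ a polynomially bounded integer, such that $\kappa$ changes by at most $\eta^3/m^2$ in one step. All positions will be multiples of $\theta$. Choose a polynomially bounded multiple $h'$ of $\theta$ with $\kappa(h')\le\eta^3/m^2$. Scanning the multiples of $\theta$ up to $h'$ and using (iii), we find $h$ with

$$\eta\le\kappa(h)\le2\eta.$$

The sites of each block form an arithmetic progression with difference $h$.

Let blocks $B,B'$ be joined by a bond $e$. Put $B'$ to the right of $B$, with a gap between $h$ and $h'$, and consider

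$$K(B,B')=\sum_{X\in B,\,Y\in B'}K_{XY}.$$

This sum is at least $\eta$ for the gap $h$ and at most $\eta^3$ for the gap $h'$. It changes by at most $\eta^3$ in one step. Another scan therefore finds a gap with

$$K(B,B')=\eta^2b_e+O(\eta^3).\tag{3}$$

Finally, place the bonded pairs and the remaining blocks one after another, with gaps $h'$. Then $K(B,B')\le\eta^3$ for distinct blocks without a common bond.

*Weights.* Any two sites are at distance at least $h$, so $\|K-I\|_\infty\le2m\eta\le\frac14$. Thus $K$ is positive definite and $\|K^{-1}\|_\infty\le2$. Compute the entries of $K$ within $\eta^3/m$, solve the resulting approximation of the system $Kw=1+\eta^2\rho$, and round the solution to multiples of $\eta^3$. We obtain

$$w(X)=1+O(m\eta),\qquad (Kw)(X)=1+\eta^2\rho(X)+O(\eta^3).\tag{4}$$

In particular $\frac12\le w(X)\le2$.

*Clusterings which divide no block.* For each cluster $C$ we have $b(C)\le|C|$, and at most $m|C|$ pairs of blocks contribute to $\operatorname{cut}(C)$. By (3) and (4),

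$$\frac{\operatorname{cut}(C)}{w(C)}=\eta^2\frac{b(C)}{|C|}+O(m\eta^3),$$

$$\frac{\sum_{X\in C}w(X)(Kw)(X)}{w(C)}=1+\eta^2\frac{\sum_{X\in C}\rho(X)}{|C|}+O(m\eta^3).$$

Since $k\le m$, identity (1) gives

$$Q(\mathbf C)=k+\eta^2G(\mathbf C)+O(m^2\eta^3).\tag{5}$$

As $|G|\le2k$, this is at least $k-O(m\eta^2)$.

*Clusterings which divide a block.* Two sites at distance $h$ lie in different clusters. For one of these clusters $\operatorname{cut}(C)\ge\eta/4$, while $w(C)\le2m$. All cuts are nonnegative, so by (1) and (4),

$$Q(\mathbf C)\le k+O(m\eta^2)-\frac{\eta}{8m}.$$

For large $c_1$ such a clustering is not optimal.

Hence the maximum of $Q$ is given by (5) with $G^*$ in place of $G(\mathbf C)$. Multiplying all weights by $L^3$ makes them integers and multiplies $Q$ by $L^3$. □

It remains to remove the weights.

**LEMMA 4.** *Let at least $k$ points of the line have positive integer weights with sum $n$, and let their matrix $K$ be positive definite. Replace each point $X$ by $w(X)$ points of weight 1 in $[X,X+\zeta]$, where $c_0\zeta^\gamma\le1/n$. Then the maximum of $Q$ changes by at most 1.*

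**PROOF.** First let all copies of $X$ coincide with $X$. For a vector $v\ge0$ put $q(v)=v^{\mathsf T}Kv/\sum_Xv(X)$, with $q(0)=0$. This function is convex, being a convex quadratic form divided by a positive linear form. It is also positively homogeneous, and hence subadditive.

A clustering of the copies gives a decomposition $w=v_1+\dots+v_k$ with $Q=\sum_iq(v_i)$. The nonnegative real decompositions form a product of simplices, on which this convex function attains its maximum at a vertex. At a vertex each point belongs entirely to one part. An empty part can be filled with one point from a part containing at least two, and by subadditivity $Q$ does not decrease. Thus the copies and the weighted points have the same maximum.

Moving the copies changes every distance by at most $\zeta$, and every similarity by at most $1/n$. So each $Q(\mathbf C)$ changes by at most $\sum_C|C|/n=1$. □

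We use the following known facts. Deciding whether a graph on $\nu$ vertices has a clique of size $k$ is NP-complete [8] and W[1]-hard with parameter $k$ [6]. Under the Exponential Time Hypothesis (ETH) it cannot be done in time $g(k)\nu^{o(k)}$ for any computable $g$ [6, Theorem 14.21].

**THEOREM 1.** *Fix an admissible kernel $\kappa$, and let $P$ be the criterion $S\bar S$ for $d(X,Y)=1-\kappa(|X-Y|)$. Given $k$ and a set of $n$ distinct rational numbers, all of weight 1, consider the task of finding $\mathbf C\in P_k$ with $P(\mathbf C)\le\min P+1$. Even when all numerators and denominators are bounded by a polynomial in $n$:*

(a) *the task is NP-hard, and it is W[1]-hard with parameter $k$;*

(b) *under ETH it cannot be done in time $g(k)n^{o(k)}$ for any computable $g$.*

*The same holds for computing $\min P$ within 1.*

**PROOF.** Given $\Gamma$ and $k$, take the system of Lemma 2, with $m$ sites and maximum $G^*$. Divide all values and strengths by a polynomially bounded integer $\Lambda$ so that they are at most 1 in absolute value. Apply Lemma 3 with $L=c_2\Lambda m^2$, where $c_2$ is a large integer constant. Then apply Lemma 4 with equally spaced copies, taking for $1/\zeta$ a polynomially bounded integer so large that all points are distinct.

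The construction takes time polynomial in $\nu$ and preserves $k$. It produces $n$ points, with $\nu\le n\le\nu^{O(1)}$, whose numerators and denominators are polynomially bounded. Moreover,

$$\min P=n-kL^3-\frac L\Lambda G^*+O(m^2).$$

From a clustering with $P(\mathbf C)\le\min P+1$ we can compute $\min P$ within 2, by (iii). This determines $G^*$ within $O(\Lambda m^2/L)$, which is less than $\frac12$ for large $c_2$. By Lemma 2, comparing the estimate with $G_0-1$ decides whether $\Gamma$ has a clique on $k-1$ vertices. □

Since $0\le P\le n$, the theorem also excludes a fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.

## 5. Pyramidal Dissimilarities and Two Clusters

For general pyramidal dissimilarities two clusters already suffice for hardness. For comparison, when $d(X,Y)=|X-Y|$, the criterion $SS$ with $k=2$ is polynomial [10]. For the same $d$, the criterion $MR$ with a given list of representatives is NP-hard when $k$ is part of the input [1].

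**THEOREM 2.** *Fix $k\ge2$. For integer pyramidal dissimilarities, with the ordering given and all weights 1, the criteria $SS$, $MS$, $S\bar S$, and $M\bar S$ are strongly NP-hard, and $MR$ is NP-hard.*

**PROOF.** It suffices to treat $k=2$. For larger $k$ we append $k-2$ units whose dissimilarity to every other unit is one number, larger than the sum of all old entries. They form singletons in every optimal clustering.

(a) *The four pairwise criteria.* Let $\Gamma$ be a simple graph on $\nu$ vertices with Laplacian matrix $\Delta$. Computing the size $\mu$ of its maximum cut is NP-hard [8]. Put $m=4\nu$ and $v(i)=\lceil i/4\rceil$, and let $e_1,\dots,e_m$ repeat the pattern $1,-1,-1,1$. On each quadruple both $\sum e_i$ and $\sum ie_i$ vanish. Define

$$J_{ij}=-e_ie_j\Delta_{v(i)v(j)},\qquad F_{ij}=2\nu(i+j)+J_{ij}.$$

The rows and columns of $J$ sum to zero. Since $|J_{ij}|<\nu$, the numbers $F_{ij}$ are positive and increase in both indices.

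The units are $X$, $Z$, blocks $U_i$ of size $m+1$, and blocks $W_j$ of size $m+2$, in the order

$$X\prec U_m\prec\dots\prec U_1\prec W_1\prec\dots\prec W_m\prec Z.$$

Their number $n$ is even. Put $\alpha=m(m+1)n^5F_{mm}$ and $\beta=5\alpha n^2$. For two distinct units let $d=\beta+d_0$, where

$$d_0=\begin{cases}-\alpha/(|B|-1)&\text{if both lie in one block }B,\\ 0&\text{if they lie in two $U$-blocks or in two $W$-blocks},\\ F_{ij}&\text{if they lie in }U_i\text{ and }W_j,\\ F_{mm}&\text{if exactly one of them is }X\text{ or }Z,\\ 2\alpha&\text{if they are }X\text{ and }Z.\end{cases}$$

In each row the entries do not decrease away from the diagonal, so $d$ is pyramidal. All entries are polynomially bounded integers.

Let $V(C)$ be the sum of the terms of the third and fourth kind over the ordered pairs in $C$. Over both clusters these sums total at most $n^2F_{mm}<\alpha/n^3$. Direct summation gives

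$$\sum_{Y,Y'\in C}d(Y,Y')=\beta|C|(|C|-1)-\alpha|C|+\alpha\pi(C)+V(C),\tag{6}$$

where

$$\pi(C)=|C\cap\{X,Z\}|+4\,[X,Z\in C]+\sum_B\frac{|B\cap C|\,|B\setminus C|}{|B|-1},$$

and the bracket is 1 if the condition holds and 0 otherwise. A divided block adds at least 1 to $\pi$ in both clusters.

Call a clustering *regular* if its clusters have equal size, separate $X$ from $Z$, and divide no block. Regular clusterings exist, and we claim that every optimal clustering is regular.

For $S\bar S$, the first two terms of (6) contribute a constant. The sum $\sum_C\pi(C)/|C|$ equals $4/n$ for a regular clustering. It is at least $6/n$ if $X$ and $Z$ are together. If they are separated, unequal sizes add at least $16/n^3$, and a divided block adds at least $1/n$. Each excess, multiplied by $\alpha$, outweighs the terms $V$.

For the other three criteria, unequal sizes raise the coefficient of $\beta$ by at least 1, whereas $d_0$ contributes at most $2\alpha n^2$ in absolute value. So the sizes are equal. Now $\pi=1$ in both clusters of a regular clustering, while otherwise the two values of $\pi$ sum to at least 4. This proves the claim.

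Describe a regular clustering $\{C_+,C_-\}$ by the signs $s_i$ of the blocks $U_i$ and $t_j$ of the blocks $W_j$. Equal sizes mean

$$(m+1)\sum_is_i+(m+2)\sum_jt_j=0.$$

The coefficients are coprime and both sums are at most $m$ in absolute value, so both sums vanish. Expanding $\sum F_{ij}(1\pm s_i)(1\pm t_j)$, we get

$$V(C_\pm)=V_0+\tfrac12(m+1)(m+2)\Big(s^{\mathsf T}Jt\pm2\nu m\sum_ii(s_i+t_i)\Big),$$

with a known constant $V_0$.

Here $s^{\mathsf T}Jt=-y^{\mathsf T}\Delta y'$, where $y_v=\sum_{v(i)=v}e_is_i$ and $y'_v=\sum_{v(i)=v}e_it_i$ lie in $[-4,4]$. The positive semidefinite form $y^{\mathsf T}\Delta y$ has maximum $64\mu$ on this cube. By the Cauchy–Schwarz inequality, $s^{\mathsf T}Jt\ge-64\mu$.

If $x\in\{-1,1\}^\nu$ is a maximum cut, the signs $s_i=t_i=e_ix_{v(i)}$ give a regular clustering which attains this bound. They also make $\sum i(s_i+t_i)$ vanish. Thus both the mean and the maximum of $V(C_+)$ and $V(C_-)$ have least value $V_0-32(m+1)(m+2)\mu$. By (6), the optimum of each of the four criteria determines $\mu$.

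(b) *The criterion $MR$.* It is NP-complete to decide whether given positive integers can be divided into two parts with equal sums and equal cardinalities [8]. Add their total $A$ to each of them. We get $A\le a_1\le\dots\le a_r\le2A$, and equal sums now force equal cardinalities.

Take two blocks of $2r+1$ units each, followed by units $Y_1,\dots,Y_r$. Let $d$ be 0 inside a block, $A$ between the blocks, and $a_i$ between $Y_i$ and every earlier unit. This dissimilarity is pyramidal.

If some block contains neither of the two representatives, the two errors sum to at least $(2r+1)A>\sum a_i$. Otherwise each block contains one representative. Then each $Y_i$ contributes $a_i$, and the blocks contribute nothing when they are placed with their own representatives. Hence $\min P\le\frac12\sum a_i$ exactly when the required division exists. □

Together with [3] this gives the complete classification.

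**COROLLARY.** *Assume $\mathrm P\ne\mathrm{NP}$. Among the eight criteria of Section 2, exactly $SM$, $MM$, and $SR$ can be minimized in polynomial time for all pyramidal dissimilarities. This holds for each fixed $k\ge2$ and when $k$ is part of the input.*

## 6. Dynamic Programming and Kernel Clustering

Dynamic programming along the line is still possible if the state describes all $k$ clusters at once. We use the trimming of states familiar from approximation schemes [9].

**THEOREM 3.** *For $n\ge2$ rational points of weight 1 and $0<\delta\le1$, a clustering with $P(\mathbf C)\le\min P+\delta$ for the criterion $S\bar S$ can be found in time $(n/\delta)^{O(k)}$ for the Laplace kernel and $(n/\delta)^{O(k\log(n/\delta))}$ for the Gaussian kernel, up to a factor polynomial in the input length.*

**PROOF.** Let $0<\tau\le\frac12$. We need functions $\psi_0,\dots,\psi_{r-1}$ with values in $[0,1]$ such that

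$$\Big|\kappa(s+t)-\sum_{j<r}(-1)^j\psi_j(s)\psi_j(t)\Big|\le\tau,\qquad s,t\ge0.\tag{7}$$

For the Laplace kernel take $r=1$ and $\psi_0=\kappa$.

For the Gaussian kernel we use the usual Taylor expansion. Put $a=\lceil\sqrt{\ln(1/\tau)}\,\rceil$ and $r=11a^2$. Let $\psi_j(t)=e^{-t^2}(\sqrt2\,t)^j/\sqrt{j!}$ for $t\le a$, and $\psi_j(t)=0$ for $t>a$. Then $\sum_j\psi_j^2\le1$. If $s$ or $t$ exceeds $a$, then $\kappa(s+t)\le\tau$. Otherwise the Taylor remainder of $e^{-2st}$ is at most $(2a^2)^r/r!\le2^{-r}\le\tau$.

Let the units be $X_1\le\dots\le X_n$, and fix the final sizes $n_1,\dots,n_k$. The *value* of an assignment $(C_1,\dots,C_k)$ of $X_1,\dots,X_i$ is $\sum_ln_l^{-1}\sum_{X,Y\in C_l}K_{XY}$, computed within $\tau$. Its *signature* consists of the sizes $|C_l|$ and of the $kr$ sums $\sum_{X\in C_l}\psi_j(X_i-X)$, each replaced by a multiple of $\tau$ at distance at most $\tau$. The algorithm is as follows:

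```
for all positive n_1, ..., n_k with sum n do begin
  List := {empty assignment};
  for i := 1 to n do begin
    extend each member of List by X_i in all ways with |C_l| ≤ n_l;
    for each signature keep one extension of largest value;
    List := the extensions kept
  end;
  compare the members of List with the best clustering so far
end;
```

Two assignments with the same signature have the same completions. By (7), for each later unit $Y$ and each $l$, their sums $\sum_{X\in C_l}K_{XY}$ differ by at most $2(n+r)\tau$. Under a common completion, the terms of $Q$ joining earlier and later units therefore differ by at most $4k(n+r)\tau$.

Allowing for the errors in the values, one stage lowers the best attainable $Q$ by at most $6k(n+r)\tau$. The final comparison loses at most $2\tau$. The total loss is at most $\delta$ when $\tau=(\delta/n)^c$ with a large constant $c$.

There are at most $n^k$ choices of sizes and $(n/\tau)^{O(kr)}$ signatures, which gives the stated times. □

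For the Laplace kernel and $\delta=1$, Theorems 1 and 3 show that, under ETH, the best exponent of $n$ is of order $k$.

## 7. Conclusion

On the line, ordinary $k$-means is polynomial, while kernel $k$-means with variable $k$ is NP-hard for every admissible kernel. For pyramidal dissimilarities, the three criteria solved in [3] are the only tractable ones among the eight, unless $\mathrm P=\mathrm{NP}$.

The instances of Theorem 1 extend over many bandwidths, and their relative gap tends to zero, so the theorem does not exclude an approximation scheme for fixed relative error. We have not settled the exact problem for the Gaussian kernel with fixed $k$. Nor does Theorem 1 cover unbounded dissimilarities such as $|X-Y|^{1/2}$.
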